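# The Price of the Likelihood Principle under Uniform Stochastic Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample is drawn from the survival function $(1-F_0)(1-G)$, with $F_0$ known and $G$ unknown. On a fixed interval a simple ratio estimates $G$ at the rate $n^{-1/2}$, yet the generalized maximum likelihood estimator and the Dirichlet Bayes estimator are inconsistent. We find the best that can be done by any estimator which sees the data and $F_0$ only through the likelihood function. This class includes every Bayesian procedure whose prior on $G$ does not depend on $F_0$.

If the hazard of $F_0$ is only assumed to lie between two positive constants, no such estimator is uniformly consistent. Suppose that the hazard is also Hölder of order $a\in(0,1]$, and that $G$ is arbitrary apart from leaving a fixed positive mass beyond the interval. Then the minimax rate among such estimators is exactly $n^{-1/2}+(n\log n)^{-a}$, so the root-$n$ rate is available if and only if $a\ge 1/2$. For $a<1/2$ each such procedure misses that rate at some single pair $(F_0,G)$.

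We also prove that two remedies work with no smoothness of the known hazard. Restricting $G$ to have a bounded nonincreasing density restores the root-$n$ rate. A suitable prior depending on $F_0$ attains $\sqrt{\log n/n}$ over all absolutely continuous $G$.

## 1 Introduction

Let a unit fail at time $Z=X\wedge Y$, where $X$ and $Y$ are independent and the cause of failure is not recorded. The law $F_0$ of $Y$ is known, and we wish to estimate the law $G$ of $X$. The law $H$ of $Z$ satisfies $\bar H=\bar F_0\bar G$, a bar denoting the survival function, so $H$ is uniformly stochastically smaller than $F_0$. In epidemiology this is the relative survival model, and $\bar G$ is the net survival function (Estève et al., 1990).

The problem looks easy. If $H_n$ is the empirical distribution function, then $\bar H_n/\bar F_0$ estimates $\bar G$ at the rate $n^{-1/2}$ wherever $\bar F_0$ is bounded away from zero. So does its monotone version, due to Rojo and Samaniego (1993).

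Methods built on the likelihood have fared worse. For continuous distributions the generalized maximum likelihood estimator is inconsistent (Rojo and Samaniego, 1991), and so is the Bayes estimator under a Dirichlet prior (Shyamalkumar, 1996). The report from which we start, cited as [S], attributes the second failure to the discreteness of the prior. It assumes that $G$ is unimodal, puts a Dirichlet prior on the Khinchine measure, and proves consistency under a tail condition. Later work, such as Wu and Ghosal (2008), verifies the Kullback–Leibler property for many other mixtures, again at a fixed truth. None of this says whether some prior, or some other use of the likelihood, can match the simple ratio.

We answer this question for all *likelihood based* estimators, meaning those which use the data and $F_0$ only through the likelihood function. Sieve and penalized maximum likelihood estimators are of this kind when the sieve or penalty does not depend on $F_0$. So are Bayesian procedures whose prior does not depend on $F_0$, even if it changes with $n$.

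Our main result is in the third section. Let the known hazard be Hölder of order $a\in[0,1]$ and lie between two positive constants on $[0,1]$, and let $\bar G(1)$ be bounded away from zero. Then the minimax risk of likelihood based estimators, in the supremum norm on $[0,1]$, is of exact order
$$n^{-1/2}+(n\log n)^{-a}.$$
Among all estimators it is of order $n^{-1/2}$ for every $a$. With no restriction on the hazards, the constant guess $1/2$ is minimax for $G(1)$ among likelihood based estimators, at every sample size. Discreteness of the prior is therefore only part of the difficulty.

The closest earlier result is that of Robins and Ritov (1997), who showed that the likelihood principle rules out uniform consistency in a missing data model with known selection probabilities. Ritov et al. (2014) give further examples. In the Robins–Ritov model the known function drops out of the likelihood altogether. Here it does not: the likelihood reveals the known hazard, without error, at all $n$ failure times. The obstacle is that the unknown $G$ helps to decide where those times fall. As far as we know, neither a lower bound for all likelihood based estimators nor the exact rate was available for this model.

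The factor $n\log n$ comes from a connection with estimating the number of unseen species. We adapt the Chebyshev weights and the size-biased moment matching of Wu and Yang (2019). Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999).

The fourth section shows that both restrictions in the lower bound matter. The bound disappears when $G$ is unimodal with a bounded density, as in [S]. It also disappears, up to a logarithm, when the prior may depend on $F_0$.

## 2 Pre-requisites

### 2.1 The Likelihood Function

All distributions live on $(0,\infty)$. We assume that $F_0$ has a positive, locally integrable hazard $\lambda_0$, and put $\Lambda_0(t)=\int_0^t\lambda_0$. Then
$$H(dz)=\bar F_0(z)\{\lambda_0(z)\bar G(z)\,dz+G(dz)\}. \tag{1}$$
If $G$ has a hazard $\lambda_G$, the likelihood of $Z_1,\dots,Z_n$ is proportional to
$$\mathcal L(G)=\prod_{i=1}^n\{\lambda_0(Z_i)+\lambda_G(Z_i)\}\,\bar G(Z_i).$$
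We call $\lambda_0(Z_i)$ the *mark* of $Z_i$, and $\{(Z_i,\lambda_0(Z_i))\}_{i\le n}$ the *marked sample*.

**Definition 2.1** An estimator is *likelihood based* if it is a measurable function of the marked sample and of an independent randomization, the function being the same for all $F_0$ under consideration.

The following lemma justifies the name.

**Lemma 2.1** *The function $\mathcal L$, up to a constant factor, and the marked sample, up to order, determine each other. If a prior $\Pi$ on $G$ does not depend on $F_0$, the posterior has a version which is a function of the marked sample alone. The prior need not be confined to absolutely continuous distributions.*

PROOF. The marked sample plainly determines $\mathcal L$. For the converse, fix an interval $J$ and take $\lambda_G=1+u1_J$ with $u\ge0$. The ratio of $\mathcal L$ at $u$ to its value at $0$ is
$$e^{-uT}\prod_{Z_i\in J}\Big(1+\frac{u}{1+\lambda_0(Z_i)}\Big),$$
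where $T$ is the total time at risk in $J$. This extends to an entire function of $u$, whose zeros give the marks of the observations in $J$. Varying $J$ recovers the marked sample.

For $S\subset\{1,\dots,n\}$ define
$$Q_S(dG,dz)=\Pi(dG)\prod_{i\in S}\bar G(z_i)\,dz_i\prod_{i\notin S}G(dz_i).$$
Let $\rho$ be the sum of the $z$-marginals of these measures. It is finite on bounded sets, so we may disintegrate $Q_S=\rho(dz)\,q_S(z,dG)$. Neither $\rho$ nor $q_S$ involves $F_0$. By (1), normalizing
$$\sum_S q_S(Z,\cdot)\prod_{i\in S}\lambda_0(Z_i)$$
gives a version of the posterior. ∎

We always use this version. In particular, a draw from such a posterior is a likelihood based estimator.

### 2.2 Three Classical Facts

**Fact 2.1** (Massart, 1990) *For every $H$, $n$ and $x\ge0$, we have $P(\sup|H_n-H|>x)\le 2e^{-2nx^2}$.*

**Fact 2.2** (A. A. Markov's inequality) *If $Q$ is a polynomial of degree at most $d$, then on an interval of length $\ell$ we have $\max|Q'|\le 2d^2\ell^{-1}\max|Q|$.*

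**Fact 2.3** (Ekeland, 1974) *If $V$ is continuous and bounded below on a complete metric space with metric $d$, there is a point $x$ such that $V(y)\ge V(x)-d(x,y)$ for all $y$.*

## 3 Likelihood Based Estimation – Unrestricted Case

### 3.1 Introduction

We estimate $G$ on a fixed interval, scaled to be $[0,1]$, and write $\|\cdot\|$ for the supremum norm there. Fix $0<A<B$, $R>0$, $0<c_0<1$ and $0\le a\le1$.

**Assumptions**

**(A1)** $A\le\lambda_0\le B$ on $[0,1]$.

**(A2)** $|\lambda_0(s)-\lambda_0(t)|\le R|s-t|^a$ for distinct $s,t\in[0,1]$.

**(A3)** $\bar G(1)\ge c_0$.

Let $\mathcal C_a$ be the class of pairs $(F_0,G)$ satisfying all three. The distribution $G$ may have atoms or a singular part. For $a=0$ and $R\ge B-A$, assumption (A2) adds nothing to (A1). The letters $c$ and $C$ denote positive constants which depend only on the fixed quantities, and estimators may use those quantities.

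By Fact 2.1, the ratio estimator $G_n^*=1-\bar H_n/\bar F_0$ satisfies
$$E\|G_n^*-G\|\le Cn^{-1/2} \tag{2}$$
under (A1) alone. It is not likelihood based, because it uses $\Lambda_0$.

All our lower bounds come from the following random construction.

- An interval $I\subset[0,1]$ is cut into $K$ cells of length $\Delta$. Both hazards are fixed outside $I$.
- Two functions $\varphi_0,\varphi_1$ on $I$ are given.
- The cells receive independent labels $(e_j,x_j)\in\{0,1\}\times[0,U]$ with common law $\nu$.
- On cell $j$ we set $\lambda_0=\varphi_{e_j}$ and $\lambda_G=x_j-\varphi_{e_j}$. The law $\nu$ is such that this is nonnegative.

Thus $Z$ has the constant hazard $x_j$ on cell $j$, and the type $e_j$ can be seen only if a failure occurs there. Let $P_\nu$ be the resulting law of the marked sample, and let $\mathrm{TV}$ denote the largest difference between the probabilities of an event under two laws.

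**Lemma 3.1** *Suppose that $\int x^k1\{e=i\}\,d\nu_0=\int x^k1\{e=i\}\,d\nu_1$ for $i=0,1$ and $1\le k\le L$. Then*
$$\mathrm{TV}(P_{\nu_0},P_{\nu_1})\le 2K\sum_{j>L}\frac{(2n\Delta U)^j}{j!}.$$

PROOF. Reveal the data in order of time. At the start of a cell at most $n$ units are at risk, and the label of the cell is independent of the past. Given the label $(e,x)$, the density for a specified set of $k$ units to fail in the cell at specified times, the others surviving it, is $x^k\exp(-xT)$. Here $T\le n\Delta$ is the total time at risk in the cell. The reference measure of all outcomes with $k$ failures is at most $(n\Delta)^k/k!$.

When $k\ge1$ we reveal $e$, which determines the marks. Expand the exponential. The terms of total degree at most $L$ in $x$ integrate equally under $\nu_0$ and $\nu_1$. Hence the $L_1$ distance between the two laws of the outcome, restricted to $k\ge1$, is at most
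$$\sum_{k\ge1}\ \sum_{m\ge0:\,k+m>L}\frac{(n\Delta)^k}{k!}\frac{(n\Delta)^m}{m!}\,2U^{k+m}\le 2\sum_{j>L}\frac{(2n\Delta U)^j}{j!}.$$
There is only one outcome with $k=0$, so this also bounds the total variation distance for the cell. Couple the two experiments cell by cell. Outside $I$ their conditional laws agree, and a union bound over the $K$ cells finishes the proof. ∎

The moment of order zero is not matched. The two laws may therefore give very different proportions of the two types, and so very different values of $\Lambda_0$.

**Theorem 3.1** *For every $n$ and every likelihood based estimator $T$ of $G(1)$,*
$$\sup E|T-G(1)|\ge\tfrac12\big(e^{-A}-e^{-B}\big),$$
*the supremum being over pairs with piecewise constant hazards which satisfy (A1). Without (A1), the minimax risk of likelihood based estimators of $G(1)$ equals $1/2$.*

PROOF. Take $I=[0,1]$, $\varphi_0=A$ and $\varphi_1=B$, and let both hazards equal $A$ after time 1. For $0<s<1$ let $\nu^s$ put mass $s$ at $(0,A/s)$ and mass $1-s$ at $(1,B/(1-s))$. The first moments in Lemma 3.1 are $A$ and $B$, whatever $s$ may be. So for fixed $n,s,s'$ the lemma, with $L=1$, gives $\mathrm{TV}(P_{\nu^s},P_{\nu^{s'}})=O(1/K)$.

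As $K\to\infty$, the law of large numbers shows that under $\nu^s$
$$G(1)\to g_s:=1-\exp\{-(1-s)A-sB\}$$
in probability. The sum of the average risks under $\nu^s$ and $\nu^{s'}$ is therefore at least $|g_s-g_{s'}|-o(1)$. Let $K\to\infty$, and then $s\to0$ and $s'\to1$.

For the last assertion let $A\to0$ and $B\to\infty$. The constant estimator $1/2$ has risk at most $1/2$. ∎

**Remark 3.1** For $s$ near 1 the pair $(F_0,G)$ is close to a pair of exponential laws with rates $(A,B)$ on $[0,1]$. For $s$ near 0 the rates are $(B,A)$. In this sense the likelihood cannot tell which of the two risks is the known one. Taking $s=1/3$ and $s'=2/3$ shows that uniform consistency fails even when $\lambda_G\le2B$.

### 3.2 The Estimator

Let $a>0$. Since $\bar G=\bar He^{\Lambda_0}$, it is enough to recover $\Lambda_0$ from the marks. Interpolation resolves $\lambda_0$ down to about the scale $1/n$. To reach the scale $1/(n\log n)$, where most cells may be empty, we reweight the occupied cells so that they stand in for the empty ones.

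**Lemma 3.2** *Let $L\ge1$ be an integer and $0<l\le4L$. There is a function $w$ on the nonnegative integers, with $w(0)=0$ and $|w|\le2\cdot15^L$, such that*
$$|Ew(N)-1|\le2\exp\big(-\sqrt{Ll/2}\big)$$
*whenever $N$ is Poisson with mean $\mu\ge l$.*

PROOF. Let $T_L$ be the Chebyshev polynomial of degree $L$. Put $r=8L$ and
$$y(\mu)=\frac{r+l-2\mu}{r-l},\qquad Q(\mu)=\frac{T_L(y(\mu))}{T_L(y(0))},\qquad w(j)=1-Q^{(j)}(0).$$
Then $w(0)=0$ and $Ew(N)=1-e^{-\mu}Q(\mu)$. The denominator of $Q$ is at least 1, and also
$$T_L(y(0))\ge\frac12\Big(\frac{\sqrt r+\sqrt l}{\sqrt r-\sqrt l}\Big)^L\ge\frac12\exp\big(2L\sqrt{l/r}\big)=\frac12\exp\big(\sqrt{Ll/2}\big).$$
For $l\le\mu\le r$ we have $|T_L(y(\mu))|\le1$. For $\mu>r$ we have $|T_L(y(\mu))|\le(2|y(\mu)|)^L\le(\mu/L)^L\le e^\mu$. This proves the bound on the expectation.

On the complex circle $|\mu|=r$ we have $|y(\mu)|\le7$, so the recurrence for $T_L$ gives $|Q|\le15^L$ there. Cauchy's estimate yields $|Q^{(j)}(0)|\le j!\,r^{-j}15^L\le15^L$ for $j\le L$. The higher derivatives vanish. ∎

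By (1), (A1) and (A3), every interval $J\subset[0,1]$ satisfies
$$H(J)\ge h_0|J|,\qquad h_0:=Ac_0e^{-B}. \tag{3}$$

We now define the estimator for large $n$. Put the observations in random order and draw independent Poisson variables $N,N'$ with mean $n/4$. The first $N$ observations form one subsample and the next $N'$ form another. If $N+N'>n$, set $\hat\Lambda=0$.

Cells of level $k$ are the dyadic intervals of length $2^{-k}$ in $(0,1]$. Write $J_k(t)$ for the one containing $t$, and $J^+$ for the parent of a cell $J$. Let $N_J$ be the number of points of the first subsample in $J$, and $M_J$ the mark of the first of them in the random order, with $M_J=0$ if there is none. Define $N'_J$ and $M'_J$ likewise from the second subsample.

Put $L=\lfloor(\log n)/40\rfloor$ and $l_k^*=nh_02^{-k}/4$. Let $k_0$ be the largest $k$ with $l_k^*\ge2\log n$, and $k_1$ the largest with $l_k^*\ge1/L$. Thus $2^{k_0}\asymp n/\log n$ and $2^{k_1}\asymp n\log n$. Let $w_k$ be the function of Lemma 3.2 for $l=l_k:=\min(l_k^*,4L)$. For a cell $J$ of level $k$, with $k_0<k\le k_1$, define
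$$D_J=w_k(N_J)\,w_k(N'_{J^+})\,(M_J-M'_{J^+}).$$
Finally, put
$$\hat\lambda(t)=M_{J_{k_0}(t)}+\sum_{k=k_0+1}^{k_1}D_{J_k(t)}.$$
Let $\hat\Lambda(t)$ be $\int_0^t\hat\lambda$ truncated to $[0,B]$, and let $\hat G_n=1-\bar H_ne^{\hat\Lambda}$. This estimator is likelihood based.

**Proposition 3.1** *For $0<a\le1$ and large $n$, uniformly over $\mathcal C_a$,*
$$E\|\hat\Lambda-\Lambda_0\|\le C\{(n\log n)^{-a}+n^{-1}\},\qquad E\|\hat G_n-G\|\le C\{n^{-1/2}+(n\log n)^{-a}\}.$$

PROOF. The second bound follows from the first and Fact 2.1, because
$$\|\hat G_n-G\|\le e^B\big(\|H_n-H\|+\|\hat\Lambda-\Lambda_0\|\big).$$

Truncation cannot increase the error of $\hat\Lambda$, and it keeps that error at most $B$. We may therefore alter the construction on events of probability $O(1/n)$. Since $P(N+N'>n)\le e^{-cn}$, we may assume that an unlimited supply of observations is available. The subsamples are then independent Poisson processes with mean measure $nH/4$. By (3), each count at level $k$ has mean at least $l_k^*$.

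Let $m_J=H(J)^{-1}\int_J\lambda_0\,dH$. Given $N_J=j\ge1$, the mark $M_J$ has mean $m_J$. The probability that some cell of level $k_0$ has $N_J=0$ is at most $2^{k_0}n^{-2}\le1/n$. In the first term of $\hat\lambda$ we may thus replace $M_J$ by $m_J$ on empty cells. That term then has mean $m_J$ and differs from it by at most $R2^{-k_0a}$.

*The bias.* Since $w_k(0)=0$ and the subsamples are independent,
$$ED_J=Ew_k(N_J)\;Ew_k(N'_{J^+})\;(m_J-m_{J^+}).$$
For $k>k_0$ we have $l_k^*<2\log n\le160L$, and so $l_k\ge l_k^*/40$. Also $Ll_k^*\ge2^{k_1-k}$. Lemma 3.2 and (A2) now give
$$|ED_J-(m_J-m_{J^+})|\le C2^{-ka}\exp\Big(-\sqrt{2^{k_1-k}/80}\Big).$$
The differences $m_J-m_{J^+}$ telescope, and $|m_{J_{k_1}(t)}-\lambda_0(t)|\le R2^{-k_1a}$. Hence for every $t$
$$|E\hat\lambda(t)-\lambda_0(t)|\le C2^{-k_1a}\Big(1+\sum_{i\ge0}2^{ia}e^{-\sqrt{2^i/80}}\Big)\le C(n\log n)^{-a}.$$

*The random part.* The variable $D_J$ vanishes unless both of its marks come from points of $J^+$. Since $15^L\le n^{0.07}$, it follows that $|D_J|\le Cn^{0.14}2^{-ka}$. At a fixed level $k$, the contributions of different parent cells are independent. Apply Doob's $L_2$ inequality at the endpoints of the parent cells, and the bound on $D_J$ in between. This gives
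$$E\sup_{t\le1}\Big|\int_0^t\big(D_{J_k(s)}-ED_{J_k(s)}\big)\,ds\Big|\le Cn^{0.14}2^{-k(a+1/2)}.$$
The first term of $\hat\lambda$ obeys the same bound with $k=k_0$. The sum over all levels is at most $Cn^{0.14}(n/\log n)^{-a-1/2}$, which is $o((n\log n)^{-a})$. ∎

**Remark 3.2** Averaging $\hat G_n$ over the randomization does not increase its risk. Nor does taking its running maximum and truncating to $[0,1]$. For $a\ge1/2$ the proposition gives $E\|\hat G_n-G_n^*\|=o(n^{-1/2})$, so in that range nothing is lost even to first order.

### 3.3 Optimality of the Estimator

To match Proposition 3.1 we must use Lemma 3.1 with only about $n\log n$ cells. Some cells then hold several failures, and about $\log n$ moments have to agree.

**Lemma 3.3** *For every integer $L\ge1$ there are laws $\nu_0,\nu_1$ on $\{0,1\}\times[B,17BL^2]$ which satisfy the moment condition of Lemma 3.1, and for which*
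$$\int x\,d\nu_0=\int x\,d\nu_1\le6B,\qquad \nu_0(e=1)-\nu_1(e=1)\ge\tfrac16.$$

PROOF. No polynomial $Q$ of degree less than $L$ satisfies $|Q(y)-1/y|<1/6$ throughout $[1,17L^2]$. Such a polynomial would have $Q(1)-Q(2)>1/6$, whereas Fact 2.2 would give $|Q'|\le7/48$.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $[1,17L^2]$, of norm one, which annihilates all these polynomials and integrates $1/y$ to at least $1/6$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\sigma_0,\sigma_1$ with equal moments of orders $0,\dots,L-1$, and with
$$\int y^{-1}d\sigma_0-\int y^{-1}d\sigma_1\ge\tfrac13.$$

Let $\kappa^{-1}=\int y^{-1}d(\sigma_0+\sigma_1)$, so that $1/2\le\kappa\le3$. Write $x=By$ and define
$$\nu_i(e=1,dy)=\kappa y^{-1}\sigma_i(dy),\qquad \nu_i(e=0,dy)=\kappa y^{-1}\sigma_{1-i}(dy).$$
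These are probability measures, and for each type their moments of orders $1,\dots,L$ agree. The mean of $x$ is $2\kappa B$, and the probabilities of $\{e=1\}$ differ by at least $\kappa/3$. ∎

Put $R_1=\min(R,B-A)$. A *bump* on a cell is the function $A+R_1d(t)^a$ on its interior, where $d(t)$ is the distance from $t$ to the nearer endpoint. Consider a hazard which equals $A$ apart from bumps on disjoint cells in $[0,1]$. It satisfies (A1) and (A2), however many bumps there are, because the distance to a set is Lipschitz with constant one.

**Lemma 3.4** *Let $0\le a<1/2$, and let $I\subset[0,1]$ be an interval. For all $n\ge n(I)$ there are two laws $\pi_0,\pi_1$ for the hazards on $I$, and a number $\gamma$, with the following properties. Here $\delta=c|I|(n\log n)^{-a}$, and $c$ does not depend on $I$.*

1. *Almost surely $\lambda_0$ equals $A$ on $I$ apart from bumps, and $\int_I\lambda_G\le7B|I|$.*
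2. *$\pi_0(\int_I\lambda_G\le\gamma-\delta)\ge0.9$ and $\pi_1(\int_I\lambda_G\ge\gamma+\delta)\ge0.9$.*
3. *For any fixed hazards outside $I$, the two laws of the marked sample are within $0.1$ in total variation.*

PROOF. Take $L=\lceil2\log n\rceil$ and $K=\lceil34e^2B|I|nL\rceil$. For large $n$ we have $\Delta\asymp1/(n\log n)$, with constants free of $I$. Let $\varphi_0=A$, let $\varphi_1$ have a bump on every cell, and use the laws of Lemma 3.3. The hazard $\lambda_G$ is nonnegative because $x\ge B$.

With $U=17BL^2$ we have $2n\Delta U\le L/e^2$. Since $j!\ge(j/e)^j$, Lemma 3.1 bounds the total variation distance by
$$2K\sum_{j>L}e^{-j}\le2Ke^{-L}\to0.$$

A bump has area at least $R_1\Delta^{1+a}/4$ above the level $A$. The mean of $x$ is the same under both laws. Hence the mean of $\int_I\lambda_G$ under $\nu_1$ exceeds that under $\nu_0$ by at least $R_1|I|\Delta^a/24$. Both means are at most $6B|I|$, and both variances are at most
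$$K\Delta^2\cdot6BU=O(n^{-1}\log n).$$
This is $o(\Delta^{2a})$ because $a<1/2$.

Let $\gamma$ be the midpoint of the two means, and choose $c$ so that $\delta\le R_1|I|\Delta^a/100$. By Chebyshev's inequality, the two events in property 2 have probability tending to one under their respective laws. So does the event $\{\int_I\lambda_G\le7B|I|\}$ under either law. Conditioning on this last event changes each law by $o(1)$ in total variation, and gives $\pi_0$ and $\pi_1$. ∎

We can now prove the main result.

**Theorem 3.2** *Let $0\le a\le1$. For all large $n$,*
$$c\{n^{-1/2}+(n\log n)^{-a}\}\le\inf_T\ \sup_{(F_0,G)\in\mathcal C_a}E\|T-G\|\le C\{n^{-1/2}+(n\log n)^{-a}\},$$
*where the infimum is over likelihood based estimators. If estimators may use $F_0$ freely, the minimax risk is of order $n^{-1/2}$.*

PROOF. The upper bounds are Proposition 3.1 and (2), the case $a=0$ of the first being trivial.

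The lower bound $cn^{-1/2}$ holds for all estimators. Take $\lambda_0\equiv A$, and let $\lambda_G$ be the constant $\theta$ or $\theta+n^{-1/2}$, where $\theta=\frac12\log(1/c_0)$. The Kullback–Leibler divergence between the two samples stays bounded, and the two values of $G(1)$ differ by at least $cn^{-1/2}$. The usual two point argument applies. This settles $a\ge1/2$.

Now let $a<1/2$. Choose $I$ with $7B|I|\le\log(1/c_0)$ and apply Lemma 3.4. Fix any hazards outside $I$ for which the resulting pairs lie in $\mathcal C_a$. For instance, take $\lambda_0=A$ outside $I$, with $\lambda_G=0$ on the rest of $[0,1]$ and $\lambda_G=1$ afterwards.

Let $\omega=\int_{[0,1]\setminus I}\lambda_G$ and $g=1-e^{-\omega-\gamma}$. Write $P_i$ for the joint law of the hazards and the data under $\pi_i$. By property 3,
$$P_0(T(1)\ge g)+P_1(T(1)<g)\ge0.9.$$
The function $1-e^{-x}$ has slope at least $c_0$ on $[0,\log(1/c_0)]$. So by property 2, $G(1)\le g-c_0\delta$ with $P_0$-probability at least $0.9$, and $G(1)\ge g+c_0\delta$ with $P_1$-probability at least $0.9$. Therefore
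$$\tfrac12(P_0+P_1)\big(|T(1)-G(1)|\ge c_0\delta\big)\ge\tfrac12(0.9-0.2)>\tfrac13. \tag{4}$$
The maximum risk is thus at least $c_0\delta/3$, which has the required order. ∎

In a minimax bound the unfavourable pair may change with $n$. The next theorem shows that one pair is enough.

**Theorem 3.3** *Let $0\le a<1/2$, let $T_n$ be any sequence of likelihood based estimators, and let $\varepsilon_n=o((n\log n)^{-a})$. There is a pair $(F_0,G)\in\mathcal C_a$, with $G$ absolutely continuous, such that*
$$\limsup_{n\to\infty}P\big(|T_n(1)-G(1)|>\varepsilon_n\big)\ge\tfrac13.$$

PROOF. Choose disjoint intervals $I_k\subset[0,1]$ with $7B\sum_k|I_k|\le\log(1/c_0)$. Choose increasing $n_k\ge n(I_k)$ so large that the number $\delta_k$ of Lemma 3.4 satisfies $c_0\delta_k>\varepsilon_{n_k}$.

Independently for each $k$, draw the hazards on $I_k$ from $\frac12(\pi_0+\pi_1)$, constructed for the sample size $n_k$. Elsewhere use the hazards suggested in the preceding proof. The random pair lies in $\mathcal C_a$ almost surely.

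Let $p_k$ be the conditional probability, given the pair, that $|T_{n_k}(1)-G(1)|>\varepsilon_{n_k}$. Applying (4) conditionally on the hazards outside $I_k$ gives $Ep_k\ge1/3$. By Fatou's lemma $E\limsup_k p_k\ge1/3$, so some pair has $\limsup_k p_k\ge1/3$. ∎

**Corollary 3.1** *Let $\Pi_n$ be any priors on $G$ which do not depend on $F_0$. If $0\le a<1/2$ and $\varepsilon_n=o((n\log n)^{-a})$, there is a pair in $\mathcal C_a$ at which*
$$\limsup_{n\to\infty}E\,\Pi_n\big(G':|G'(1)-G(1)|>\varepsilon_n\mid Z_1,\dots,Z_n\big)\ge\tfrac13.$$
*Moreover, the posteriors are not uniformly consistent over $\mathcal C_0$.*

PROOF. By Lemma 2.1, a draw from the posterior is likelihood based. Apply Theorem 3.3 to it for the first assertion, and (4) with $a=0$ for the second. ∎

For $a=0$ the sequence $\varepsilon_n$ may tend to zero as slowly as one pleases.

## 4 Two Ways around the Lower Bound

### 4.1 Unimodal $G$

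The lower bounds let $\lambda_G$ oscillate in step with $\lambda_0$. The shape restriction of [S] prevents this, and no smoothness of $\lambda_0$ is then needed.

**Theorem 4.1** *Fix $b>0$. There is a likelihood based estimator $\tilde G_n$ such that $E\|\tilde G_n-G\|\le Cn^{-1/2}$ for all pairs which satisfy (A1) and (A3) and in which $G$ has a nonincreasing density bounded by $b$.*

PROOF. On $[0,1]$ the hazard $\lambda_G$ is a product of two bounded monotone functions. Its supremum and total variation there are at most $v=2b/c_0$. Cut $(0,1]$ into $K=\lceil\sqrt n\rceil$ equal cells. Each cell $J$ has $H(J)\asymp1/K$.

Let $\hat\theta_J$ maximize
$$\sum_i\big[1\{Z_i\in J\}\log(\lambda_0(Z_i)+\theta)-\theta\,|J\cap[0,Z_i]|\big]$$
over $\theta\in[-A/2,\,v+A]$. This is the piecewise exponential maximum likelihood estimator, except that slightly negative values are allowed. Let $\tilde\Lambda$ be the integral of the step function with values $\hat\theta_J$, and put $\tilde G_n=1-e^{-\tilde\Lambda}$.

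The score of one observation is
$$\psi_J(\theta,z)=\frac{1\{z\in J\}}{\lambda_0(z)+\theta}-|J\cap[0,z]|,\qquad\text{with}\qquad E\psi_J(\theta,Z)=\int_J\bar H\,\frac{\lambda_G-\theta}{\lambda_0+\theta}.$$
The mean vanishes at some $\theta_J$ between the infimum and the supremum of $\lambda_G$ on $J$. Hence
$$\sum_J\int_J|\theta_J-\lambda_G|\le v/K. \tag{5}$$

Put $\xi_J=n^{-1}\sum_i\psi_J(\theta_J,Z_i)$ and
$$S_J(\theta)=\frac1n\sum_i\frac{1\{Z_i\in J\}}{(\lambda_0(Z_i)+\theta)(\lambda_0(Z_i)+\theta_J)},\qquad s_J=ES_J(\theta_J)\asymp\frac1K.$$
The average score at $\theta$ is $\xi_J-(\theta-\theta_J)S_J(\theta)$. Both $\xi_J$ and $S_J(\theta_J)-s_J$ have mean zero and variance at most $C/(nK)$.

Fix a small $\eta>0$. Let $\Omega$ be the event that, for every $J$, the number of observations in $J$ is within a factor two of its mean and $|\xi_J|\le\eta/K$. Bernstein's inequality gives $P(\Omega^c)\le CKe^{-cn/K}$. Since $\tilde\Lambda$ is bounded, $\Omega^c$ contributes negligibly to the risk.

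On $\Omega$ we have $S_J(\theta)\asymp1/K$ and $|S_J'(\theta)|\le C/K$ throughout the allowed range. For small $\eta$ the score therefore changes sign within $A/2$ of $\theta_J$, and $\hat\theta_J-\theta_J=\xi_J/S_J(\hat\theta_J)$. It follows that on $\Omega$
$$|\hat\theta_J-\theta_J-\xi_J/s_J|\le CK^2|\xi_J|\big(|\xi_J|+|S_J(\theta_J)-s_J|\big). \tag{6}$$
The right side has mean at most $CK/n$.

It remains to bound the sums $\sum_{J\subset(0,t]}\xi_J/(Ks_J)$ at the grid points $t$. On $J$ put $u_1=1/(Ks_J)$ and $u_2=u_1/(\lambda_0+\theta_J)$. These functions are bounded and nonrandom, and the sum equals
$$\int_0^tu_2\,d(H_n-H)-\int_0^tu_1(s)\,(\bar H_n-\bar H)(s)\,ds.$$
The second term has expected supremum at most $Cn^{-1/2}$ by Fact 2.1. So does the first, by symmetrization followed by Doob's inequality for the random signs, taken in the order of the $Z_i$.

Between grid points the error changes by at most $C/K$. Together with (5) and (6), this bounds the expected supremum error of $\tilde\Lambda$, and hence of $\tilde G_n$, by $C(n^{-1/2}+K^{-1}+K/n)$. ∎

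### 4.2 A Prior Which Depends on $F_0$

Corollary 3.1 concerns priors chosen without reference to $F_0$. That condition cannot be dropped. The following argument is a variational one, in the spirit of Wald's least favourable priors.

**Theorem 4.2** *Fix $F_0$ as in Section 2.1, and put $\varepsilon_n=e^{\Lambda_0(1)}\sqrt{2n^{-1}\log n}$. There is a prior $\Pi$, depending on $F_0$ but not on $n$, such that for every $n$ and every absolutely continuous $G$*
$$E\,\Pi\big(G':\|G'-G\|>2\varepsilon_n\mid Z_1,\dots,Z_n\big)\le6/n.$$

PROOF. Let $\Theta$ be a countable set of absolutely continuous distributions with everywhere positive survival functions, dense in total variation among all absolutely continuous ones. For $G\in\Theta$ the joint density $p_G$ of the sample is positive.

Let $\chi_n(G,z)$ be the indicator that $\|G_n^*-G\|>\varepsilon_n$ for the sample $z$. By Fact 2.1, $E_G\chi_n(G,Z)\le2n^{-4}$ for every $G$. For a prior $\Pi$ on $\Theta$ put
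$$m_n=\int p_G\,d\Pi,\qquad u_n=\int\chi_n\,p_G\,d\Pi,\qquad\beta_n=u_n/m_n,$$
and define
$$V(\Pi)=\sum_{n\ge1}n^2\int\frac{u_n^2}{m_n}\,dz.$$

The $n$th term is at most $2n^{-2}$. The function $u^2/m$ is convex and Lipschitz on $\{0\le u\le m\}$. Hence $V$ is continuous for the $\ell_1$ metric on priors, which is complete. Choose $\Pi$ by Fact 2.3.

For $G\in\Theta$, the right derivative of $V((1-t)\Pi+t\delta_G)$ at $t=0$ is then at least $-2$. By convexity and monotone convergence it may be computed under the sum and the integrals. This gives
$$\sum_nn^2E_G\big(2\beta_n\chi_n-\beta_n^2\big)-V(\Pi)\ge-2.$$
Therefore $\sum_nn^2E_G\beta_n^2\le2+4\sum_nn^{-2}<10$, and so $E_G\beta_n\le4/n$.

Since $\beta_n$ is a bounded function of the data alone, this bound extends by density to every absolutely continuous $G$. Now $\beta_n$ is the posterior probability that $\|G'-G_n^*\|>\varepsilon_n$. The triangle inequality adds at most $2n^{-4}$, which gives the result. ∎

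## 5 Concluding Remarks

The failures of maximum likelihood and of the Dirichlet prior in this model were found one at a time. We have shown that all likelihood based methods share a further obstacle. They learn the known hazard only at times which the unknown risk helps to select, and this costs $(n\log n)^{-a}$. The results concern uniformity and rates. They do not rule out consistency at each fixed truth, which is what [S] proves in its setting.

Three questions remain.

- The estimators of Sections 3.2 and 4.1 are not constructed as Bayes estimators. We do not know whether a prior chosen independently of $F_0$ attains the same rates.
- We have not determined the rate when both hazards have a small positive order of smoothness.
- The prior of Theorem 4.2 is not explicit, and we do not know whether a single prior can avoid the logarithm.

## References

[S] The source report, on Bayesian estimation of $G$ from a sample from $(1-F_0)(1-G)$ with a Dirichlet prior on the Khinchine measure.

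Ekeland, I. (1974). On the variational principle. *J. Math. Anal. Appl.* 47, 324–353.

Estève, J., Benhamou, E., Croasdale, M. and Raymond, L. (1990). Relative survival and the estimation of net survival: elements for further discussion. *Statist. Med.* 9, 529–538.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29, 619–639.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* 16, 285–319.

Rojo, J. and Samaniego, F. J. (1991). On nonparametric maximum likelihood estimation of a distribution uniformly stochastically smaller than a standard. *Statist. Probab. Lett.* 11, 267–271.

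Rojo, J. and Samaniego, F. J. (1993). On estimating a survival curve subject to a uniform stochastic ordering constraint. *J. Amer. Statist. Assoc.* 88, 566–572.

Shyamalkumar (1996). As cited in [S].

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2, 298–331.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.
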